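# Bin width selection in multivariate histograms without shatter coefficients

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the theorem of Devroye and Lugosi that the minimum distance choice of histogram bin widths is $L_1$-optimal, up to a constant factor and a term $O(\sqrt{\log n/n})$, for every density on $\mathbf R^d$ with a finite moment of some positive order. The estimate and the hypotheses are unchanged, and the leading constant is smaller. The proof needs no Vapnik–Chervonenkis theory, only the inequalities of Jensen and Hoeffding.

KEYWORDS AND PHRASES. Density estimation, histogram, bin width selection, minimum distance estimate.

MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 62G07.

## §1. Introduction

Let $X_1,\ldots,X_n$ be independent random vectors in $\mathbf R^d$ with common law $\mu$ and unknown density $f$. Write $X_{i,j}$ for the $j$-th coordinate of $X_i$. A vector of bin widths $\theta=(h_1,\ldots,h_d)\in\Theta^*=(0,\infty)^d$ divides the space into the cells $\prod_j(i_jh_j,(i_j+1)h_j]$, where the $i_j$ are integers. The corresponding histogram and its risk are

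$$f_{n,\theta}(x)=\frac{\#\{i\le n: X_i\text{ lies in the cell of }x\}}{n\,h_1\cdots h_d},\qquad R_n(\theta)=\mathbf E\int|f_{n,\theta}-f|.$$

The problem is to choose $\theta$ from the data and do nearly as well as the best fixed choice. Devroye and Lugosi (2004) fix $\epsilon\in(0,1/2]$, hold out $\lfloor\epsilon n\rfloor$ observations, and use them to select a histogram $\psi_n$ among those with all bin widths at least $n^{-2}$. We recall their rule in §2. Their main result, Theorem 4, says that if $M=\max_j\mathbf E|X_{1,j}|^p$ is finite for some $p>0$, then, for all $n$ beyond a threshold depending on $f$,

$$\mathbf E\int|\psi_n-f|\le\Big(3+\frac{6\epsilon}{1-\epsilon}+24\sqrt\epsilon+o(1)\Big)\inf_{\theta\in\Theta^*}R_n(\theta)+C\sqrt{\frac{\log n}{\epsilon n}}+C\sqrt{\frac{\log(Mn)}{p\epsilon n}}.\tag{1}$$

Here $C$ and the $o(1)$ term do not depend on $f$.

Their proof, the only one we know of, bounds the shatter coefficient of a random class of sets. Besides the basic inequality for minimum distance estimates, it imports two results from Devroye and Lugosi (2001). One is a Vapnik–Chervonenkis inequality with a random shatter coefficient, taken from the symmetrization proof of Theorem 3.1 there. The other is Theorem 10.2, which compares the risks at two sample sizes.

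In this note we prove (1) without either result. We round $d$ monotone functions, one for each bin width. Histograms with the same rounded values turn out to have the same bin counts outside a set of negligible probability, so Hoeffding's inequality for finitely many sets is enough. The two sample sizes are compared in one line by Jensen's inequality, which also removes the terms $24\sqrt\epsilon+o(1)$ from (1). Theorems 2 and 3 of the 2004 paper come out of the same argument.

The selection rule goes back to Yatracos (1985) and was developed for smoothing parameters by Devroye and Lugosi (1996, 1997, 2001). Our Lemma 1 is their basic inequality, reproved for completeness. The conditioning step in Lemma 2 occurs in their 1996 paper, where it is combined with a Khinchine-type inequality that we do not need. From the 2004 paper we take two observations: bin numbers are monotone in the bin width, and two histograms with fixed counts are compared through one ratio of volumes. Our treatment of moments and very narrow bins in §4 is a shortened form of theirs. Cutting a monotone family at levels of its mean is the classical bracketing device behind the Glivenko–Cantelli theorem; see Blum (1955), DeHardt (1971) and, for one-parameter families, Dehling, Durieu and Tusche (2014). Here we apply it to a measure that combines $\mu$ with unit atoms at the data. A small set for this measure is both improbable and free of data.

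## §2. The combinatorial method

Fix $a>0$ and an integer $0<m<n$, and put $\Theta=[a,\infty)^d$ and $k=n-m$. The candidates $f_{k,\theta}$, $\theta\in\Theta$, are built from the *training points* $X_1,\ldots,X_k$. Let $\mu_m$ be the empirical measure of the other $m$ observations. Let $\mathcal A$ be the class of all sets $\{f_{k,\theta}>f_{k,\theta'}\}$ with $\theta,\theta'\in\Theta$, and set

$$\Delta_\theta=\sup_{A\in\mathcal A}\Big|\int_Af_{k,\theta}-\mu_m(A)\Big|,\qquad\Delta=\sup_{A\in\mathcal A}|\mu(A)-\mu_m(A)|.$$

The *minimum distance estimate* is $\psi_n=f_{k,\hat\theta}$, where $\hat\theta\in\Theta$ is any measurable choice with $\Delta_{\hat\theta}<\inf_{\theta\in\Theta}\Delta_\theta+1/n$. The estimate in (1) has $a=n^{-2}$ and $m=\lfloor\epsilon n\rfloor$. Expectations of $\Delta$ may be read as outer expectations.

Recall Scheffé's identity: for densities $g$ and $g'$,

$$\int|g-g'|=2\int_{\{g>g'\}}(g-g')=2\sup_{B\text{ Borel}}\Big|\int_B(g-g')\Big|.$$

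LEMMA 1. *For every $\theta\in\Theta$,*

$$\int|\psi_n-f|\le3\int|f_{k,\theta}-f|+4\Delta+\frac2n.$$

PROOF. Since $\{\psi_n>f_{k,\theta}\}\in\mathcal A$, Scheffé's identity gives

$$\int|\psi_n-f_{k,\theta}|\le2\Delta_{\hat\theta}+2\Delta_\theta\le4\Delta_\theta+\frac2n\le2\int|f_{k,\theta}-f|+4\Delta+\frac2n.$$

Now use the triangle inequality. □

The next lemma bounds the cost of holding out $m$ observations.

LEMMA 2. *For every $\theta\in\Theta^*$,*

$$R_k(\theta)\le\frac{n+m}{n-m}\,R_n(\theta).$$

PROOF. Fix $x$. The variables $S_r=r\,(f_{r,\theta}(x)-f(x))$ are the partial sums of a bounded i.i.d. sequence, so

$$S_k=\mathbf E\{S_n\mid X_1,\ldots,X_k\}-\frac mn\,\mathbf ES_n.$$

By Jensen's inequality, $\mathbf E|S_k|\le(1+m/n)\,\mathbf E|S_n|$. Divide by $k$ and integrate over $x$. □

## §3. The bin counts

Throughout this section the training points are fixed. Let $N_\theta(x)$ be the number of them in the cell of $x$, and put

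$$T_j=\max_{i\le k}|X_{i,j}|,\qquad L_j=1+\lfloor T_j/a\rfloor,\qquad K=\prod_{j=1}^d(2nL_j).$$

LEMMA 3. *The set $\Theta$ has a partition into at most $K$ boxes with the following property. For each box $I$ there is a Borel set $G_I$ with $\mu(G_I^c)\le d/(2m)$ on which all the functions $N_\theta$, $\theta\in I$, coincide.*

PROOF. For $t\ge a$, let

$$b_j(x,t)=\#\big\{\ell\in\{1,\ldots,L_j\}:x_j\notin(-\ell t,\ell t]\big\}.$$

This numbers the bins of width $t$ by $0,1,2,\ldots$, outward on each side of the origin, with the number capped at $L_j$. No training point reaches the cap, since $L_jt>T_j$. Hence $x$ shares a cell with a training point $X_i$ if and only if they lie in the same orthant (zero counting as negative) and

$$b_j(x,h_j)=b_j(X_i,h_j)\quad\text{for all }j.\tag{2}$$

Define

$$\nu=m\mu+\sum_{i=1}^k\delta_{X_i},\qquad F_j(t)=\int b_j(x,t)\,\nu(dx).$$

The measure $\nu$ has mass $n$, so $0\le F_j<nL_j$. Both $b_j$ and $F_j$ are nonincreasing in $t$. The level sets of $\lfloor2F_j\rfloor$ therefore cut $[a,\infty)$ into at most $2nL_j$ intervals, some of which may be single points. For such an interval $J$, monotone convergence at its two ends gives

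$$\int\Big(\max_{t\in J}b_j(x,t)-\min_{t\in J}b_j(x,t)\Big)\,\nu(dx)=\sup_JF_j-\inf_JF_j\le\frac12.$$

The integrand is a nonnegative integer, so it vanishes outside a set of $\nu$-measure at most $1/2$. This exceptional set contains no training point and has $\mu$-measure at most $1/(2m)$.

Take as boxes the products $I=J_1\times\cdots\times J_d$ of these intervals, and let $G_I$ be the complement of the union of the $d$ exceptional sets. For $x\in G_I$, neither side of (2) changes as $\theta$ ranges over $I$. Thus $N_\theta(x)$ does not change either. □

Only finitely many sets now have to be considered. Put

$$H=(d+1)\log(2n)+\sum_{j=1}^d\log(1+T_j/a),$$

so that $H\ge\log(2nK)$ and $H\ge d$.

LEMMA 4. *For fixed training points, $\mathbf E\Delta\le2\sqrt{H/m}$.*

PROOF. As $\Delta\le1$, we may assume that $H\le m$. Fix two boxes $I,I'$ and let $G=G_I\cap G_{I'}$. For $\theta\in I$ and $\theta'\in I'$,

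$$A=\{f_{k,\theta}>f_{k,\theta'}\}=\{N_\theta>rN_{\theta'}\},\qquad r=\prod_j(h_j/h_j')>0.$$

On $G$ the two counts are fixed functions with values in $\{0,\ldots,k\}$. So $A\cap G$ is determined by how many of the fractions $u/v$, $1\le u,v\le k$, exceed $r$. This leaves at most $k^2+1\le n^2$ possibilities. Collecting the sets $A\cap G$ and $A^c\cap G$ over all pairs of boxes, we obtain a class $\mathcal D$ with at most $2n^2K^2\le e^{2H}$ members.

For one of the choices $B=A$ and $B=A^c$,

$$|\mu(A)-\mu_m(A)|=\mu(B)-\mu_m(B)\le\mu(G^c)+\mu(B\cap G)-\mu_m(B\cap G).$$

Therefore $\Delta\le d/m+Z$, where $Z=\max_{D\in\mathcal D}(\mu(D)-\mu_m(D))$.

Hoeffding's (1963) inequality states that $\mathbf Ee^{\lambda(\mu(D)-\mu_m(D))}\le e^{\lambda^2/(8m)}$ for every fixed Borel set $D$ and every $\lambda>0$. The class $\mathcal D$ does not depend on the held-out observations. Summing over it, using Jensen's inequality and taking $\lambda=4\sqrt{Hm}$, we get

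$$\mathbf EZ\le\frac1\lambda\log\mathbf Ee^{\lambda Z}\le\frac{2H}\lambda+\frac\lambda{8m}=\sqrt{\frac Hm}.$$

Finally, $d/m\le H/m\le\sqrt{H/m}$. □

## §4. Small-tailed distributions

Take expectations in Lemma 1, first over the held-out observations and then over the training points. Lemmas 2 and 4, together with $\mathbf E\sqrt H\le\sqrt{\mathbf EH}$, give the following bound.

THEOREM 1. *For every density $f$, every $a>0$ and all $0<m<n$,*

$$\mathbf E\int|\psi_n-f|\le3\,\frac{n+m}{n-m}\inf_{\theta\in\Theta}R_n(\theta)+8\sqrt{\frac{(d+1)\log(2n)+\sum_j\mathbf E\log(1+T_j/a)}m}+\frac2n.$$

Once the square root is split in two, each term is at most the corresponding term in Theorem 2 of Devroye and Lugosi (2004). It remains to insert the moment condition and to extend the infimum to all bin widths.

THEOREM 2. *Let $a=n^{-2}$, and suppose that $M=\max_j\mathbf E|X_{1,j}|^p<\infty$ for some $p>0$. There is an $n_0$, depending only on $f$, such that for all $n\ge n_0$ and $0<m<n$,*

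$$\mathbf E\int|\psi_n-f|\le3\,\frac{n+m}{n-m}\inf_{\theta\in\Theta^*}R_n(\theta)+8\sqrt{\frac{(3d+1)\log(2n)+(d/p)\log(1+Mn)}m}+\frac2n.\tag{3}$$

*In particular, if $0<\epsilon\le1/2$, $m=\lfloor\epsilon n\rfloor$ and $n\ge\max(n_0,1/\epsilon,2/M)$, then (1) holds with $C=34\sqrt d$ and without the terms $24\sqrt\epsilon+o(1)$.*

PROOF. We prove (3) with $R_n(\theta)$ in place of the infimum, for each $\theta\in\Theta^*$.

For $\theta\in\Theta$ this follows from Theorem 1. Indeed, $1+n^2T_j\le2n^2\big(1+\sum_i|X_{i,j}|^p\big)^{1/p}$, so by Jensen's inequality

$$\mathbf E\log(1+n^2T_j)\le2\log(2n)+\frac1p\log(1+Mn).$$

To handle the other parameters, use absolute continuity to choose $n_0$ so that each marginal of $\mu$ gives mass at most $2/3$ to every Borel set of length at most $1/n_0$. If $\theta\notin\Theta$, then $h_j<n^{-2}$ for some $j$, and the occupied bins on that axis have total length less than $1/n$. Hence $\mu\{f_{n,\theta}=0\}\ge1/3$, and Scheffé's identity gives $R_n(\theta)\ge2/3$. The claim is then immediate, because $\int|\psi_n-f|\le2\le3R_n(\theta)$.

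For the last assertion, note that $3(n+m)/(n-m)\le3+6\epsilon/(1-\epsilon)$. Moreover $m\ge\epsilon n/2$, $\log(2n)\le2\log n$ and $\log(1+Mn)\le2\log(Mn)$. The last two terms of (3) thus add up to at most

$$(32\sqrt d+2)\sqrt{\frac{\log n}{\epsilon n}}+16\sqrt d\,\sqrt{\frac{\log(Mn)}{p\epsilon n}}.\qquad\square$$

For a density supported on $[-1,1]^d$ we may take $p=1$, and then $M\le1$. This recovers Theorem 3 of Devroye and Lugosi (2004).

## §5. References

J. R. Blum, "On the convergence of empiric distribution functions," *Annals of Mathematical Statistics*, vol. 26, pp. 527–529, 1955.

J. DeHardt, "Generalizations of the Glivenko–Cantelli theorem," *Annals of Mathematical Statistics*, vol. 42, pp. 2050–2055, 1971.

H. Dehling, O. Durieu, and M. Tusche, "Approximating class approach for empirical processes of dependent sequences indexed by functions," *Bernoulli*, vol. 20, pp. 1372–1403, 2014.

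L. Devroye and G. Lugosi, "A universally acceptable smoothing factor for kernel density estimates," *Annals of Statistics*, vol. 24, pp. 2499–2512, 1996.

L. Devroye and G. Lugosi, "Nonasymptotic universal smoothing factors, kernel complexity and Yatracos classes," *Annals of Statistics*, vol. 25, pp. 2626–2637, 1997.

L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer-Verlag, New York, 2001.

L. Devroye and G. Lugosi, "Bin width selection in multivariate histograms by the combinatorial method," *Test*, vol. 13, pp. 129–145, 2004.

W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, vol. 13, pp. 768–774, 1985.
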